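# Faster exact algorithms for two-period robust pricing with partial information

Claude

*Autonomous unpublished manuscript*

## Abstract

An airline sells a fixed cargo capacity over two periods. It chooses among $k$ prices in the first period and $n$ in the second, and it minimizes worst-case regret. Feng, Zhao and Jiang gave an $O(k^2n^4)$ algorithm for three kinds of demand information. We solve the problem addressed by their algorithm in $\tilde O(n^2+kn)$ real-number operations when only the support is known. With a fixed number of quantiles, or the mean of a symmetric distribution, we need $\tilde O(n^3+k^{2/3}n^2+kn)$ operations. For $k=n$, the exponent thus falls from six to two and three. For support information and for median information, we prove that these exponents are optimal among algorithms that list the linear pieces of the second-period regret. We also remove the symmetry assumption: any fixed number of moment and quantile conditions is handled exactly in $\tilde O(k^2n^3)$ operations, under a standard interiority condition and with exact root finding for polynomials of bounded degree.

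**Keywords** Robust pricing · Minimax regret · Air cargo · Partial information · Lower envelopes

## 1 Introduction

Cargo space that is unsold at departure is lost, yet spot rates must be quoted before much is known about demand. An airline may have only a range, a few quantiles or an average. The minimax regret criterion suits this setting. It compares the airline with a benchmark seller who knows the demand distribution, and it makes the largest possible revenue gap as small as possible.

Feng, Zhao and Jiang (2021), hereafter FZJ, study a two-period model of this kind with $k$ first-period and $n$ second-period prices. Their Theorem 1 states that the optimum can be found in time $O(k^2n^4)$. They divide the square of residual capacities into $O(n^4)$ cells and solve a linear program for every cell and every pair of first-period prices. They treat a known mean only under symmetry, and they list improving that treatment as a topic for future research.

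This study makes three contributions. First, we reduce the running time in each of their information settings. Here $\tilde O$ hides a fixed power of the logarithm of the input size.

| Information on the random factor | FZJ | This paper |
|---|---|---|
| Support | $O(k^2n^4)$ | $\tilde O(n^2+kn)$ |
| Support and median | $O(k^2n^4)$ | $\tilde O(n^3+k^{2/3}n^2+kn)$ |
| Support, mean and symmetry | $O(k^2n^4)$ | $\tilde O(n^3+k^{2/3}n^2+kn)$ |
| Support and a fixed number of quantiles | no bound stated | $\tilde O(n^3+k^{2/3}n^2+kn)$ |
| Support and a fixed number of moments and quantiles (Assumption M) | not treated | $\tilde O(k^2n^3)$ |

Second, we determine, up to logarithmic factors, how many cells the second-period problem requires in the worst case. The answer is $n^2$ for support information and $n^3$ for median information. These lower bounds concern explicit partitions. They do not exclude a faster algorithm that returns only the optimal value.

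Third, we dispense with symmetry and allow higher moments. We also treat the formulation in which the first period is evaluated by a worst-case expectation, and solve it in $\tilde O(k^2n^2)$ time, in expectation when general moments are given.

Section 2 reviews related work. Section 3 states the model and analyzes the second period. Section 4 gives the algorithms and the main theorem, Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in Appendix 2.

## 2 Literature review

Three lines of work bear on this study: regret-based pricing, moment problems and computational geometry.

The closest predecessor of FZJ is Chen, Hall and Kellerer (2017). They minimize maximum regret over two periods under interval demand uncertainty, and obtain polynomial algorithms by solving systems of linear inequalities. FZJ bring distributional information into this setting, and we know of no later improvement of their bound. Wang and Xiao (2017) study minimax regret price control in continuous time. Anunrojwong, Balseiro and Besbes (2024) compare robustness criteria for pricing under moment and quantile information. These last two papers concern different models.

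Worst-case expectations are classically analyzed through distributions with few atoms (Richter 1957) and through duality (Isii 1962; Bertsimas and Popescu 2005). Perakis and Roels (2008) apply such methods to newsvendor regret. We use both methods, and we do not rely on the closed-form tables of FZJ.

Our algorithmic tools are also known. They are envelopes (Sharir and Agarwal 1995), range and segment trees (de Berg et al. 2008), ray shooting in polytopes (Agarwal and Matoušek 1993; Matoušek and Schwarzkopf 1993; Chan 1996), and parametric search (Megiddo 1983). Combining segment trees with linearization to compare segments against a polyhedral surface follows Chazelle et al. (1994). What we add is the pricing structure that makes these tools applicable, a reduction that avoids enumerating first-period price pairs, and the lower-bound instances.

## 3 Model

### 3.1 Model setup

The capacity is $c>0$. The prices are $0<a_1<\dots<a_k$ in the first period and $0<b_1<\dots<b_n$ in the second. Demand at price $p$ is $d_1(p)\varepsilon$ in the first period and $d_2(p)\varepsilon$ in the second, where $d_1$ and $d_2$ are positive and nonincreasing. In each period the random factor $\varepsilon$ lies in $[l,u]$, with $0\le l<u$, and its distribution belongs to a set $\Psi$.

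Put $r_i=b_id_2(b_i)$. With residual capacity $x$ and factor $z$, price $b_i$ earns $\pi_i(x,z)=\min\{b_ix,r_iz\}$. If the airline has $x$ units left and the benchmark has $y$, define

$$R_{ij}(x,y)=\sup_{F\in\Psi}\mathbb E_F\big[\pi_j(y,\varepsilon)-\pi_i(x,\varepsilon)\big],\qquad R_i=\max_jR_{ij},\qquad \varphi=\min_iR_i. \tag{1}$$

The function $\varphi$ is the second-period regret in Eq. (6) of FZJ. In terms of the first-period sales $s$ and $t$ of the two sellers, write $f(s,t)=\varphi(c-s,c-t)$.

Price $a_h$ sells $s_h(z)=\min\{c,d_1(a_h)z\}$ units. Its sales therefore lie in $I_h=[l_h,u_h]$, where $l_h=s_h(l)$ and $u_h=s_h(u)$ are nonincreasing in $h$. Let

$$P_{hg}=\{(s,t)\in I_h\times I_g:\ (s-t)(a_h-a_g)\le 0\}.$$

FZJ prove their theorem by solving their program (11) on each cell of $\varphi$. Identifying the demands in that program with its variables, as they do, the resulting problem is

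$$V^*=\min_hV_h,\qquad V_h=\max_gV_{hg},\qquad V_{hg}=\max_{(s,t)\in P_{hg}}\{a_gt-a_hs+f(s,t)\}. \tag{2}$$

Their model (3) can also be read with an expectation over a common first-period factor:

$$W^*=\min_h\max_g\sup_{F\in\Psi}\mathbb E_F[\psi_{hg}(\varepsilon)],\qquad \psi_{hg}(z)=a_gs_g(z)-a_hs_h(z)+f(s_h(z),s_g(z)). \tag{3}$$

The two values need not agree, so we solve both problems. The information is described by one of four assumptions.

**Assumption I.** $\Psi$ consists of all distributions on $[l,u]$.

**Assumption Q.** Points $l=m_0<\dots<m_\kappa=u$ and positive weights $w_1,\dots,w_\kappa$ with sum one are given, where $\kappa$ is fixed. $\Psi$ consists of the distributions with mass $w_\tau$ on $[m_{\tau-1},m_\tau)$, the last interval being closed. Median information is the case $\kappa=2$, $w_1=w_2=1/2$.

**Assumption S.** $\Psi$ consists of the distributions on $[l,u]$ that are symmetric about a given mean $m\in[l,u]$.

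**Assumption M.** $\Psi$ consists of the distributions on $[l,u]$ with $\mathbb E[\chi(\varepsilon)]=\mu\in\mathbb R^\kappa$. Each coordinate of $\chi$ is piecewise polynomial, with jumps allowed. The dimension $\kappa$, the number of pieces and the degrees are fixed. The vector $\mu$ is interior to the set of vectors attained by distributions on $[l,u]$.

Assumption M covers a mean in $(l,u)$ without symmetry. Subject to interiority, it also covers mean and variance, and combinations of moments with quantiles.

Time counts arithmetic operations and comparisons of real numbers. Under Assumption M, finding the real roots of a polynomial of bounded degree also takes constant time. Call a set or function *simple* if it is defined by a first-order formula over the reals of bounded length, with $O(1)$ real parameters. A simple subset of $\mathbb R$ has $O(1)$ boundary points, which can be found in constant time (Tarski 1951).

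We use four known results. The general-position assumptions in their sources are removed by symbolic perturbation (Edelsbrunner and Mücke 1990).

**Fact 1** (Sharir and Agarwal 1995). The pointwise maximum or minimum of $N$ simple, partially defined functions of one variable has $\tilde O(N)$ pieces. Merging in pairs computes it in time $\tilde O(N)$.

**Fact 2** (Pach and Sharir 1989; Edelsbrunner, Guibas and Sharir 1989). The lower envelope of $N$ triangles in $\mathbb R^3$ has size $\tilde O(N^2)$ and can be computed in time $\tilde O(N^2)$.

**Fact 3** (Chan 1996). Given $N$ halfspaces in $\mathbb R^4$ and $K$ rays starting inside their intersection, the first bounding hyperplane met by each ray can be found in total time $\tilde O(N+K+(NK)^{2/3})$.

**Fact 4** (Amenta 1994; Matoušek, Sharir and Welzl 1996). Let $C_0,\dots,C_N$ be closed convex sets in fixed dimension. Suppose that the intersection of every subfamily containing $C_0$ has a lexicographically smallest point. Then that point for the whole family can be found with an expected $O(N)$ operations on subfamilies of bounded size.

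### 3.2 Model structure analysis

A *regret map* is a subdivision of $[0,c]^2$ into convex polygons with nonempty, disjoint interiors. Each polygon carries an index $i$ and an affine function that equals both $R_i$ and $\varphi$ on it. The map thus records the second-period regret and an optimal second-period price. Its *size* is the total number of corners of its polygons.

Under Assumptions I, Q and S, every continuous function $\psi$ satisfies

$$\sup_{F\in\Psi}\mathbb E_F[\psi(\varepsilon)]=\max_{z\in Z}\sum_{\tau=1}^{\kappa}w_\tau\psi(z_\tau) \tag{4}$$

for fixed weights and a polytope $Z$ of bounded size. Under Q, take $Z=\prod_\tau[m_{\tau-1},m_\tau]$; Assumption I is the case $\kappa=1$. Under S, every distribution is a mixture of symmetric pairs of atoms, so take $w=(1/2,1/2)$ and $Z=\{z\in[l,u]^2:z_1+z_2=2m\}$.

This representation separates the two residual capacities. Write $w(T)=\sum_{\tau\in T}w_\tau$.

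**Proposition 1.** *Under Assumption I, Q or S,*

$$R_i(x,y)=\max_{T\subseteq\{1,\dots,\kappa\}}\{H_{iT}(y)-w(T)b_ix\}, \tag{5}$$

*where each $H_{iT}$ is continuous and piecewise linear with $\tilde O(n)$ pieces. All the $H_{iT}$ can be computed in time $\tilde O(n^2)$. For any fixed $y$, the function $\varphi(\cdot,y)$ has $\tilde O(n)$ linear pieces and can then be computed in time $\tilde O(n)$.*

#### 3.2.1 Support information

If $r_{i'}\ge r_i$ for some $i'>i$, then $\pi_{i'}\ge\pi_i$, and neither seller needs price $b_i$. After discarding such prices we have $r_1>\dots>r_n$. The optimal price then follows a threshold rule. Define

$$A(y)=\max_j\pi_j(y,u),\qquad D_i(y)=A(y)-\max_j\max_{l\le z\le u}\{\pi_j(y,z)-r_iz\},\qquad D_{n+1}=0.$$

**Proposition 2.** *Under Assumption I with $r_1>\dots>r_n$, we have $R_i(x,y)=A(y)-\min\{b_ix,D_i(y)\}$. Price $b_i$ is optimal whenever*

$$D_{i+1}(y)/b_i\le x\le D_i(y)/b_{i-1},$$

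*where the upper bound is omitted for $i=1$. A regret map of size $\tilde O(n^2)$ can be computed in time $\tilde O(n^2)$.*

#### 3.2.2 Quantile information and symmetric mean information

With more information, (5) also has terms with $0<w(T)<1$. These need not be monotone in $i$, so the threshold argument no longer applies.

**Proposition 3.** *Under Assumption Q or S, a regret map of size $\tilde O(n^3)$ can be computed in time $\tilde O(n^3)$.*

#### 3.2.3 General moment information

Under Assumption M we do not construct a regret map. The following properties suffice.

**Proposition 4.** *Under Assumption M:*

*(a) Each $R_{ij}$, defined by (1) for all real $x$ and $y$, is simple, continuous, and convex in $x$.*

*(b) If a continuous function $\psi$ on $[l,u]$ is given by $N$ simple pieces, then $\sup_{F\in\Psi}\mathbb E_F[\psi(\varepsilon)]$ can be computed in expected time $O(N)$.*

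## 4 Polynomial algorithm design

We first avoid visiting every cell for every first-period problem. A *query* consists of an affine function $\ell$ and a nonempty set $P\subseteq[0,c]^2$. The set is a closed axis-parallel rectangle, possibly degenerate, with at most one further condition of the form $t\le\gamma s$, $t\ge\gamma s$ or $t=\gamma s$. The answer is $\max_P(f+\ell)$.

**Proposition 5.** *Given a regret map of size $M$, any $K$ queries can be answered in total time $\tilde O(M+K+(MK)^{2/3})$.*

Problem (2) consists of $k^2$ queries, but only $k$ of them must be asked. Among prices that can produce the same sales, the benchmark prefers the highest. This assigns nonoverlapping sales ranges to its prices, and the work on each range can be shared by all prices of the airline.

**Proposition 6.** *Under Assumption I, Q or S, given the functions $H_{iT}$ and a regret map of size $M$, all of $V_1,\dots,V_k$ can be computed in time $\tilde O(M+kn+(Mk)^{2/3})$.*

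For general moments we use convexity in the airline's residual capacity.

**Proposition 7.** *Under Assumption M, for any $h,g$ and any affine $\ell$, the value $\max_{P_{hg}}(f+\ell)$ can be computed in time $\tilde O(n^3)$.*

**Theorem 1.** *(a) The value $V^*$ and an optimal first-period price can be computed in time*

- *$\tilde O(n^2+kn)$ under Assumption I;*
- *$\tilde O(n^3+k^{2/3}n^2+kn)$ under Assumption Q or S;*
- *$\tilde O(k^2n^3)$ under Assumption M.*

*In the first two cases the algorithm also returns a regret map.*

*(b) The value $W^*$ and an optimal first-period price can be computed in time $\tilde O(k^2n^2)$ under Assumption I, Q or S, and in the same expected time under Assumption M. They can also be computed in time $\tilde O(n^2+k^2+(kn)^{4/3})$ under Assumption I, and in time $\tilde O(n^3+k^2+k^{4/3}n^2)$ under Assumption Q.*

*Proof.* (a) Under I, combine Propositions 2 and 6 and use

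$$(n^2k)^{2/3}=(n^2)^{1/3}(kn)^{2/3}\le n^2+kn.$$

Under Q or S, combine Propositions 3 and 6. Under M, apply Proposition 7 to each pair $(h,g)$.

(b) Fix $(h,g)$. Then $\psi_{hg}$ has the form $\min_i\max_j$ of $n^2$ simple functions of $z$. This follows from the proof of Proposition 1 under I, Q and S, where these functions are piecewise linear, and from Proposition 4(a) under M.

By Fact 1, each maximum over $j$ has $\tilde O(n)$ pieces. Applying Fact 1 again to all these pieces gives $\psi_{hg}$, with $\tilde O(n^2)$ pieces, in time $\tilde O(n^2)$. Under I and Q, we evaluate (4) by scanning the pieces. Under S, we merge the breakpoints of $\psi_{hg}(z)$ and $\psi_{hg}(2m-z)$ and scan their average. Under M, we use Proposition 4(b). Summing over the $k^2$ pairs gives the first bound.

Under I and Q, the image of each $[m_{\tau-1},m_\tau]$ under $z\mapsto(s_h(z),s_g(z))$ consists of at most two segments. One lies on a line $t=\gamma s$, and the other lies on a side of the square. By (4), problem (3) therefore reduces to $O(k^2)$ queries. Propositions 2, 3 and 5 give the remaining bounds. ∎

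The term $a_gt-a_hs$ in (2) may be replaced by any affine function depending on $(h,g)$, such as a constant difference of expected revenues. Propositions 5 and 7, applied to all $k^2$ pairs, then still give time $\tilde O(k^2n^3)$ or better.

## 5 Worst-case instances

The exponents in Propositions 2 and 3 cannot be lowered for support information and median information.

**Theorem 2.** *(a) Under Assumption I, suppose that $l>0$, $r_1>\dots>r_n$ and $c\ge u\,d_2(b_1)$. Then $\varphi$ coincides with at least $n^2$ different affine functions on nonempty open sets.*

*(b) For each $n=4N$, there is an instance with median information with the following property. Suppose $[0,c]^2$ is covered by convex polygons with nonempty interiors. If $\varphi$ is affine on each polygon, or if each polygon has a price that is optimal throughout it, then there are at least $N^3$ polygons.*

Among algorithms that list a regret map, Theorem 1(a) is therefore optimal up to logarithmic factors for support information when $k=O(n)$. The same holds for median information when $k=O(n^{3/2})$.

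The instance in (b) has four tight groups of prices, listed in Appendix 1. Along a vertical line in the capacity square, the optimal price passes between two of the groups $2N^2-1$ times. Splitting one price into $N$ nearly equal prices then reproduces this pattern on $N$ nearby lines.

## 6 Conclusion

For $k=n$, the time needed to solve problem (2) falls from $O(n^6)$ to $\tilde O(n^2)$ with support information, and to $\tilde O(n^3)$ with quantile or symmetric mean information. Under Assumption M, symmetry can be dropped and higher moments added, in time $\tilde O(n^5)$. Theorem 2 also shows that knowing the median can enlarge the smallest regret map by a factor of almost $n$.

Three questions remain. We have no matching lower bound for symmetric mean information. We do not know whether $V^*$ can be found faster without constructing a regret map. Finally, the factor $k^2$ under Assumption M may be avoidable.

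## Appendix 1

In the proof of Theorem 2(b), a price is specified by a pair $(b,r)$, with nominal demand $r/b$.

**Table 1** Base pairs and their perturbations, for $\nu=1,\dots,N$

| Group | Base pair | Member $\nu$ |
|---|---|---|
| $\mathcal G_1$ | $(64,64)$ | $b=64-7\delta\nu,\quad r=b(1+\delta\nu)$ |
| $\mathcal G_2$ | $(114,20)$ | $b=114+\gamma\nu,\quad r=20-\gamma\nu/2-\gamma^2\nu^2/2$ |
| $\mathcal G_3$ | $(124,16)$ | $b=124+\delta(3\sigma_\nu+24\sigma'_\nu),\quad r=16-\delta\sigma_\nu/2$ |
| $\mathcal G_4$ | $(126,15)$ | $r=15+114\delta\nu/9.4,\quad b=8.4\,r/(1+\delta\nu)$ |

**Table 2** Values of $2R_{ij}(1/2,1)$ for the base pairs, written as the sum of the two maxima in (8)

| Airline $i$ \ Benchmark $j$ | $\mathcal G_1$ | $\mathcal G_2$ | $\mathcal G_3$ | $\mathcal G_4$ |
|---|---|---|---|---|
| $\mathcal G_1$ | $32+32=64$ | $28+82=110$ | $16+92=108$ | $13+94=107$ |
| $\mathcal G_2$ | $44+7=51$ | $3+57=60$ | $-4+67=63$ | $-5+69=64$ |
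| $\mathcal G_3$ | $48+16=64$ | $12+52=64$ | $0+62=62$ | $-1+64=63$ |
| $\mathcal G_4$ | $49+19=68$ | $15+51=66$ | $3+61=64$ | $0+63=63$ |

## Appendix 2

### Proof of Proposition 1

Use $-\pi_i(x,z_\tau)=\max\{-b_ix,-r_iz_\tau\}$ in (4), and let $T$ be the set of atoms at which the first term is chosen. Interchanging maxima gives $R_{ij}=\max_T\{H_{ijT}(y)-w(T)b_ix\}$, where

$$H_{ijT}(y)=\max_{z\in Z}\Big\{\sum_\tau w_\tau\pi_j(y,z_\tau)-r_i\sum_{\tau\notin T}w_\tau z_\tau\Big\}.$$

This is the value of a linear program of bounded size whose right-hand side is affine in $y$. It is therefore continuous, has $O(1)$ linear pieces, and can be computed in constant time.

Set $H_{iT}=\max_jH_{ijT}$ and apply Fact 1. For fixed $y$, (5) describes the $n$ functions $R_i(\cdot,y)$ by $O(n)$ segments in total. Fact 1 then gives the last assertion. ∎

### Proof of Proposition 2

The formula for $R_i$ is (5) with $\kappa=1$. Put $r_{n+1}=0$. The definition of $D_i$ gives

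$$D_i-D_{i+1}\ge(r_i-r_{i+1})\,l\ge0,\qquad D_i\le r_iu\qquad(1\le i\le n). \tag{6}$$

The thresholds $D_{i+1}/b_i$ are therefore nonincreasing in $i$ and end at zero. Hence the $n$ bands in the statement cover the square and have disjoint interiors.

Let $(x,y)$ lie in band $i$. Then

$$\min\{b_{i'}x,D_{i'}\}\le D_{i+1}\le\min\{b_ix,D_i\}\quad\text{for }i'>i,$$

$$\min\{b_{i'}x,D_{i'}\}\le b_{i-1}x\le\min\{b_ix,D_i\}\quad\text{for }i'<i.$$

Thus $b_i$ is optimal.

Cut band $i$ at the $\tilde O(n)$ values of $y$ where $A$, $D_i$ or $D_{i+1}$ has a breakpoint. Each part is a polygon with $O(1)$ sides. The line $b_ix=D_i(y)$ divides it into at most two polygons, on each of which $R_i$ is affine. Doing this for every $i$ and discarding parts with empty interior gives the map. ∎

### Proof of Proposition 3

Sort the $\tilde O(n^2)$ breakpoints of all the $H_{iT}$, with multiplicity, and cut the $y$-axis at every $n$th one. This gives $\tilde O(n)$ strips, each with at most $n$ breakpoints in its interior.

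Suppose that $n_i$ of the interior breakpoints of a strip belong to price $i$. By (5), the graph of $R_i$ over the strip consists of $O(1+n_i)$ triangles. The graph of $\varphi$ over the strip is thus the lower envelope of $O(n)$ triangles, each labelled by a price.

By Fact 2, this envelope can be computed and triangulated in time $\tilde O(n^2)$. Summing over the strips proves the claim. ∎

### Proof of Proposition 4

(a) Richter's theorem states that the expectations of $q$ integrable functions under any distribution are reproduced by a distribution with at most $q+1$ atoms. Apply it to the coordinates of $\chi$ and the integrand of (1). Then $R_{ij}(x,y)$ is a supremum over $\kappa+2$ atoms and their weights, subject to conditions of bounded description. Hence $R_{ij}$ is simple.

The integrand is convex in $x$ and is $b_n$-Lipschitz in each of $x$ and $y$. Expectations and suprema preserve both properties.

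(b) Let $\Gamma(\mu')$ be the supremum of $\mathbb E[\psi]$ subject to $\mathbb E[\chi]=\mu'$. This function is finite and concave on the set of attainable vectors, so it has a supergradient $\omega$ at the interior point $\mu$. The point mass at $z$ then gives $\psi(z)\le\Gamma(\mu)+\omega\cdot(\chi(z)-\mu)$. Together with weak duality, this yields the classical identity

$$\Gamma(\mu)=\min_{v,\omega}\{v:\ v+\omega\cdot(\chi(z)-\mu)\ge\psi(z)\text{ for all }z\in[l,u]\}.$$

The constraints from one piece of $\psi$ define a simple, closed, convex set of pairs $(v,\omega)$. Add the redundant set $C_0$ defined by $v+\omega\cdot(\chi(z)-\mu)\ge\min\psi$ for all $z$.

Some closed ball of radius $\rho>0$ about $\mu$ is attainable. Taking expectations shows that $v\ge\min\psi+\rho\|\omega\|$ on $C_0$. So the sublevel sets of $v$ in $C_0$ are compact. All the sets contain $(\max\psi,0)$, and hence the lexicographic minima required in Fact 4 exist. Each operation on a bounded subfamily takes constant time because the sets are simple. ∎

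### Proof of Proposition 5

Regard the map as a planar subdivision in the coordinates $(s,t)$, with $O(M)$ vertices and edges. The function $f+\ell$ is affine on the intersection of $P$ with each cell. Its maximum is therefore attained at one of the following:

1. a corner of $P$;
2. a vertex of the subdivision lying in $P$;
3. a transversal crossing of a side of $P$ with the relative interior of an edge.

Corners are evaluated by point location in time $\tilde O(1)$.

*Grouping the other candidates.* The vertices in $P$ form a box in the coordinates $(s,t,t/s)$. Here $t/s=\infty$ if $s=0<t$, and the origin can be ignored because it is a corner of any $P$ containing it. A range tree stores sets of total size $\tilde O(M)$ and expresses each box as a union of $\tilde O(1)$ stored sets.

For vertical sides, store the nonvertical edges in a segment tree according to their open projections on the $s$-axis. The edges at a node cross every vertical line in the range of that node. They do so in a fixed order, since their relative interiors are disjoint. Those crossing a given side are consecutive in this order. A balanced tree at each node thus expresses the crossed edges as a union of $\tilde O(1)$ stored sets, again of total size $\tilde O(M)$.

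Horizontal sides are symmetric. For sides on lines $t=\gamma s$, use the same construction for the edges that do not lie on a line through the origin, indexed by their open intervals of slopes $\gamma$.

*Maximizing over a stored set.* Drop the constant term of $\ell$ and write $\ell=\alpha s+\beta t$. We express the condition that a candidate has value at most $\lambda$.

- For a vertex $(s_e,t_e)$, the condition is $f(s_e,t_e)+\alpha s_e+\beta t_e-\lambda\le0$. Put $\xi(\lambda)=(\alpha,\beta,\lambda,0)$.

- For a side on $s=\sigma$, write $t=e_1+e_2s$ and $f=e_3+e_4s$ along the edge. The condition is
$$e_3+e_4\sigma+e_1\beta+e_2\beta\sigma-(\lambda-\alpha\sigma)\le0.$$
Put $\xi(\lambda)=(\sigma,\beta,\beta\sigma,\lambda-\alpha\sigma)$. Horizontal sides are symmetric.

- For a side on $t=\gamma s$, write the line of the edge as $e_1s+e_2t=1$, and write $f=e_3s+e_4t$ on the edge. The crossing has $s=1/(e_1+e_2\gamma)>0$, so the condition is
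$$e_3+e_4\gamma+(\alpha+\beta\gamma)-e_1\lambda-e_2\gamma\lambda\le0.$$
Put $\xi(\lambda)=(\gamma,\alpha+\beta\gamma,\lambda,\gamma\lambda)$.

In each case the condition says that $\xi(\lambda)$ lies in a halfspace of $\mathbb R^4$ that depends only on the stored object. The map $\xi$ is affine in $\lambda$ and depends only on the query. Start from a strict upper bound on $f+\ell$ and decrease $\lambda$. The first bounding hyperplane met by this ray identifies the best candidate in the stored set.

Let stored set $\nu$ have size $M_\nu$ and receive $K_\nu$ rays. Then $\sum M_\nu=\tilde O(M)$ and $\sum K_\nu=\tilde O(K)$. Hölder's inequality gives

$$\sum_\nu(M_\nu K_\nu)^{2/3}\le\Big(\sum_\nu M_\nu\Big)^{2/3}\Big(\sum_\nu K_\nu^2\Big)^{1/3}=\tilde O\big((MK)^{2/3}\big).$$

Applying Fact 3 to each stored set completes the proof. ∎

### Proof of Proposition 6

Put $u_{k+1}=0$ and $J_g=[\max\{l_g,u_{g+1}\},u_g]\subseteq I_g$. These intervals have disjoint interiors. With $\max\emptyset=-\infty$, define

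$$\Lambda_g^-(s)=\max_{t\in J_g}\{a_gt+f(s,t)\},\qquad \Lambda_g^+(s)=\max_{t\in J_g,\ t\le s}\{a_gt+f(s,t)\}.$$

*Step 1: a formula for $V_h$.* We claim that

$$V_h=\max\Big\{V_{hh},\ \max_{g<h}\max_{s\in I_h}[\Lambda_g^-(s)-a_hs],\ \max_{g>h}\max_{s\in I_h}[\Lambda_g^+(s)-a_hs]\Big\}. \tag{7}$$

Every choice on the right is feasible in (2). For $g>h$ this is immediate. For $g<h$ it follows from $t\ge u_{g+1}\ge u_h\ge s$.

Conversely, let $(s,t)\in P_{hg}$ with $g\ne h$. Let $g'$ be the largest index with $u_{g'}\ge t$. Then $g'\ge g$ and $l_{g'}\le l_g\le t$, so $t\in J_{g'}$. Raising the benchmark's price at fixed $(s,t)$ does not lower the objective. There are three cases.

- If $g>h$, then $g'>h$ and $t\le s$, so the third term of (7) covers this choice.
- If $g'<h$, the second term covers it.
- If $g<h\le g'$, then $l_h\le l_g\le t\le u_{g'}\le u_h$. Hence $(s,t)\in P_{hh}$, and the first term covers it.

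This proves (7).

*Step 2: the functions $\Lambda_g^\pm$ have small total size.* Call an edge of the map a *crease* if the affine formula for $f$ changes across it.

Fix $s$ and consider the smallest maximizing $t$ in $\Lambda_g^\pm(s)$. If it is not an endpoint of the feasible interval, then $f$ is not affine near $(s,t)$. That point then lies on a closed crease, inside the open strip $t\in\operatorname{int}J_g$.

It follows that $\Lambda_g^\pm$ is the upper envelope of the images, under $(s,t)\mapsto(s,a_gt+f(s,t))$, of three kinds of segment:

1. the linear pieces of $f$ on the two boundary lines of the strip;
2. the linear pieces of $f$ on the diagonal within the strip;
3. the creases that meet the open strip, clipped to its closure.

For $\Lambda_g^+$, all segments are also clipped to $t\le s$. A vertical image is replaced by its top point.

Over all $g$, the first kind contributes $\tilde O(kn)$ segments by Proposition 1. The second contributes $O(M+k)$.

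For the third kind, suppose that a horizontal line crosses the relative interior of a nonhorizontal crease. The two adjacent affine functions are different but agree on the crease, so their slopes in $s$ differ. The crossing is thus a breakpoint of $f$ along the line. By Proposition 1, each of the at most $2k$ boundary lines crosses $\tilde O(n)$ creases. The open strips are disjoint, so a crease that meets $q$ of them crosses at least $q-1$ boundary lines. The third kind therefore contributes $\tilde O(M+kn)$ segments.

All these segments can be listed in time $\tilde O(M+kn)$ by sorting and binary search.

*Step 3: evaluating (7).* Build a balanced tree on $g=1,\dots,k$. At each node, use Fact 1 to compute the maximum of the $\Lambda_g^-$ below it and the maximum of the $\Lambda_g^+$ below it. Store the breakpoints of each envelope, with their values, in a second balanced tree whose nodes hold upper convex hulls. The total time is $\tilde O(M+kn)$.

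Each envelope is the maximum of finitely many closed segments. Hence its maximum over $I_h$, after subtracting $a_hs$, is attained at an endpoint of $I_h$ or at a breakpoint. Binary searches in the envelope and the hulls find this maximum in time $\tilde O(1)$.

The ranges $g<h$ and $g>h$ are unions of $O(\log k)$ nodes. The last two terms of (7) therefore cost $\tilde O(1)$ for each $h$. The values $V_{hh}$ are $k$ queries, to which Proposition 5 applies. ∎

### Proof of Proposition 7

Write $P=P_{hg}$ and $G_{ij}(s,t)=\ell(s,t)+R_{ij}(c-s,c-t)$. We seek $\lambda^*=\max_P\min_i\max_jG_{ij}$. Let $X$ be the projection of $P$ on the $t$-axis, and let $[\underline s(t),\overline s(t)]$ be the section of $P$ at $t\in X$.

*Step 1: deciding whether $\lambda\le\lambda^*$.* By Proposition 4(a), the set $\{s\in(-1,c+1):G_{ij}(s,t)<\lambda\}$ is an open interval $(L_{ij}(t),U_{ij}(t))$. If it is empty, put $L_{ij}=c+1$ and $U_{ij}=-1$. These are simple functions of $(t,\lambda)$. By Fact 1, the functions $L_i=\max_jL_{ij}$ and $U_i=\min_jU_{ij}$ have $\tilde O(n)$ pieces each.

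We have $\lambda\le\lambda^*$ exactly when some section of $P$ is not covered by the $n$ intervals $(L_i(t),U_i(t))$. The smallest uncovered point of such a section is $\underline s(t)$ or some $U_i(t)$. Put $U_0=\underline s$. For $0\le i\le n$ and $1\le i'\le n$, define

$$X_{i0}=\{t\in X:U_i(t)\notin[\underline s(t),\overline s(t)]\},\qquad X_{ii'}=\{t\in X:L_{i'}(t)<U_i(t)<U_{i'}(t)\}.$$

Then $\lambda\le\lambda^*$ exactly when, for some $i$, the sets $X_{i0},\dots,X_{in}$ fail to cover $X$.

Each of these sets is a union of $\tilde O(n)$ intervals and points, found by merging the breakpoints of three functions. For each $i$, sorting the $\tilde O(n^2)$ endpoints decides whether $X$ is covered. The whole decision takes time $\tilde O(n^3)$.

*Step 2: finding $\lambda^*$.* We use the parametric search of Megiddo (1983).

Each breakpoint in Step 1 is a boundary point of a simple set determined by $O(1)$ of the functions $L_{ij},U_{ij},\underline s,\overline s$. It can be named by those functions and its rank. Every test in Step 1 therefore asks whether $\lambda$ belongs to a simple subset of $\mathbb R$. The answer changes at only $O(1)$ critical values.

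Merges at the same level are independent. Each consists of a sort followed by independent work on the resulting pieces. The same is true of the construction of the $X_{ii'}$, and the final sorts are independent. If we sort with the network of Batcher (1968), which has depth $O(\log^2n)$, the tests form $O(\log^3n)$ rounds of $\tilde O(n^3)$ independent tests.

Maintain numbers $\lambda_1\le\lambda^*<\lambda_2$, starting from the bound $|\lambda^*|\le b_nc+\max_P|\ell|$. In each round, sort the critical values of all its tests and locate $\lambda^*$ among them by $O(\log n)$ calls to Step 1. After this update, every test of the round has a constant answer on $(\lambda_1,\lambda_2)$, and the simulation continues with these answers. The total time is $\tilde O(n^3)$.

At the end, Step 1 gives the same answer for all $\lambda\in(\lambda_1,\lambda_2)$. That answer is negative on the nonempty interval $(\lambda^*,\lambda_2)$, so it is negative throughout. Hence $\lambda^*=\lambda_1$. ∎

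### Proof of Theorem 2

(a) Fix $i$ and $j$. If $r_{j+1}u/b_j<y<r_ju/b_j$, then $A(y)=b_jy$. If also $D_{i+1}(y)/b_i<x<D_i(y)/b_i$, then Proposition 2 gives $\varphi(x,y)=b_jy-b_ix$. By (6) and the hypotheses, these inequalities define a nonempty open subset of the square. The $n^2$ affine functions so obtained are different.

(b) Take $l=1$, $u=8.4$, $c=2$, and median $3$. By (4),

$$2R_{ij}(x,y)=\max_{1\le z\le3}\Delta_{ij}(z)+\max_{3\le z\le8.4}\Delta_{ij}(z),\qquad \Delta_{ij}(z)=\pi_j(y,z)-\pi_i(x,z). \tag{8}$$

*Step 1: local formulas.* Expression (8) is continuous in the capacities and in the pairs $(b,r)$. Suppose that $(x,y)$ is close to $(1/2,1)$ and every price is close to the base pair of its group. Table 2 then shows three things:

- Only prices in $\mathcal G_2$ or $\mathcal G_3$ can be optimal for the airline.
- Against $\mathcal G_2$, the maximizing benchmark price lies in $\mathcal G_4$.
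- Against $\mathcal G_3$, it lies in $\mathcal G_1$ or $\mathcal G_2$.

For $i\in\mathcal G_2$ and $j\in\mathcal G_4$, the airline sells out at $z\approx2.85$ and the benchmark at $z\approx8.4$. Thus $\Delta_{ij}$ is convex on $[1,3]$, with endpoint values near $-5$ and $-12$. It is nondecreasing on $[3,8.4]$. Hence

$$2R_{ij}=r_j+\min\{b_jy,\,8.4\,r_j\}-r_i-b_ix. \tag{9}$$

For $i\in\mathcal G_3$ and $j\in\mathcal G_2$, the sell-out points are near $3.875$ and $5.7$. The successive slopes of $\Delta_{ij}$ are $r_j-r_i>0$, $r_j$ and $0$. Hence

$$2R_{ij}=3(r_j-r_i)+b_jy-b_ix. \tag{10}$$

For $i\in\mathcal G_3$ and $j\in\mathcal G_1$, the function $\Delta_{ij}$ increases up to $b_jy/r_j\approx1$ and is nonincreasing afterwards. Hence

$$2R_{ij}=2b_jy-r_i\max\{1,\,b_jy/r_j\}-3r_i. \tag{11}$$

*Step 2: alternation along one line.* Fix $0<\sigma_1<\sigma_1'<\dots<\sigma_N<\sigma_N'<\sigma_{N+1}=1/8$. Take $\mathcal G_1$, $\mathcal G_3$ and $\mathcal G_4$ from Table 1, with $\delta>0$ small. For now, let $\mathcal G_2$ consist only of its base pair, indexed by $*$.

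At $x=1/2$ and $y=1+\delta\eta$, with $0\le\eta\le N$, substitution gives

$$2R_{ij}=64+114\delta\eta+\delta\Theta+O(\delta^2).$$

Let $\nu$ index the benchmark's price in $\mathcal G_4$ or $\mathcal G_1$, and let $\nu'$ index the airline's price in $\mathcal G_3$. Then

$$\Theta=\begin{cases}\min\{12(\eta-\nu),\,-114(\eta-\nu)\}&\text{in (9)},\\ -12\sigma'_{\nu'}&\text{in (10)},\\ 2\sigma_{\nu'}+\min\{14(\eta-\nu),\,-2(\eta-\nu)\}&\text{in (11)}.\end{cases}$$

Let $\eta=\nu_0-\sigma$, where $\nu_0\in\{1,\dots,N\}$ and $0\le\sigma\le1/8$. The first and third expressions are maximized at $\nu=\nu_0$, because $12\sigma\le114(1-\sigma)$ and $14\sigma\le2(1-\sigma)$. Their maxima are $-12\sigma$ and $2\sigma_{\nu'}-14\sigma$. If $i$ is member $\nu'$ of $\mathcal G_3$, it follows that

$$2(R_i-R_*)=\delta\max\{2(\sigma_{\nu'}-\sigma),\ 12(\sigma-\sigma'_{\nu'})\}+O(\delta^2).$$

The coefficient of $\delta$ is negative on $(\sigma_{\nu'},\sigma'_{\nu'})$ and positive outside the closure of this interval.

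For each $\nu_0$, choose one $\sigma$ in every interval $(\sigma_\nu,\sigma_\nu')$ and one in every interval $(\sigma_\nu',\sigma_{\nu+1})$. Then fix $\delta$ sufficiently small. We obtain points

$$y_1<y_1'<y_2<\dots<y_{N^2}<y'_{N^2}$$

such that price $*$ is the only optimal price at $(1/2,y_\beta)$, while every optimal price at $(1/2,y'_\beta)$ lies in $\mathcal G_3$.

*Step 3: $N$ copies of the line.* Replace price $*$ by the $N$ members of $\mathcal G_2$ in Table 1, and put $x_\alpha=1/2+\gamma\alpha$ for $\alpha=1,\dots,N$.

The conclusions of Step 2 are finitely many strict inequalities, so they persist for small $\gamma>0$. Every optimal price at $(x_\alpha,y_\beta)$ lies in $\mathcal G_2$, and every optimal price at $(x_\alpha,y'_\beta)$ lies in $\mathcal G_3$.

By (9), the best member of $\mathcal G_2$ maximizes

$$r+bx_\alpha=77+114\gamma\alpha+\gamma^2(\nu\alpha-\nu^2/2).$$

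The unique maximizer is $\nu=\alpha$.

The instance is admissible, since $r/b$ decreases as $b$ increases. This holds between groups because it holds for the base pairs. Within $\mathcal G_1$ and $\mathcal G_4$, $b$ falls and $r/b$ rises with $\nu$. Within $\mathcal G_2$ and $\mathcal G_3$, $b$ rises and $r$ falls.

*Step 4: counting.* Consider the $N^3$ points $(x_\alpha,y_\beta)$. Two points with different $\alpha$ have different unique optimal prices. The segment joining two points with the same $\alpha$ contains a point $(x_\alpha,y'_\beta)$, where no price in $\mathcal G_2$ is optimal. So no convex set with a common optimal price contains two of the points.

For the affine version, (9) shows that the slope of $\varphi$ in $x$ near $(x_\alpha,y_\beta)$ is $-(114+\gamma\alpha)/2$. Near $(x_\alpha,y'_\beta)$, (10) and (11) show that every affine piece has slope $0$ or $-b_i/2$ with $i\in\mathcal G_3$. A convex polygon with nonempty interior has interior points arbitrarily close to each of its points. If it contained two of the $N^3$ points, $\varphi$ would therefore have two different slopes in $x$ on it, and could not be affine there. ∎
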